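\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\gb}{\overline{\mathfrak{g}}}
\newcommand{\lin}{\mathfrak{l}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}

\title{Formation stabilization and maneuvers in port-Hamiltonian form\\ by scheduled forces along bearings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that damped double integrators can be brought into formation without any agent evaluating a formation error. Neighbors push or pull one another along their bearing, with a magnitude that is a function of time fixed in advance. The agents need a common clock, but no distance or velocity measurement, estimator, communication or common frame. We consider $N\ge3$ agents in $\R^d$, $d\ge2$, with known positive masses and damping coefficients, on any connected undirected graph. Arbitrarily small forces of this kind reproduce every smooth centralized velocity law that commutes with Euclidean isometries and fixes the damping-weighted centroid. The reproduction is in slowed time, and has any prescribed accuracy on compact sets of collision-free noncollinear configurations. Consequently, for every target whose points are distinct and affinely span $\R^d$, a single schedule brings almost every initial state to rest at a congruent copy of the target, without collisions. Periodic schedules give exponential convergence of all inter-agent distances to periodic values arbitrarily close to the desired ones, from compact subsets of an open set of full measure. The almost global result fails without damping, and for $N=d+1$ it fails without inertia. No bound on the convergence time is obtained.
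\end{abstract}

\section{Introduction}

A basic question in formation control is how little the agents need to know in order to reach a prescribed shape. Bearings measured in an agent's own frame are among the cheapest data available, since a camera provides them. They contain no information about scale, and neighbors do not agree on the frame in which they are expressed. The usual response is to describe the target by angles, to choose a graph that makes these angles rigid, and to feed back the angle errors.

This approach was developed for a triangle in \cite{basiri} and for larger groups in \cite{jing,chencaoli}. Global convergence on triangulated graphs is obtained in \cite{chensun} using relative positions. A difficulty for energy-based designs is that the gradient of an angle contains the inverse distances. Li, Borja, van der Schaft and Scherpen \cite{li} address it for port-Hamiltonian (pH) agents with inertia and damping. Building on \cite{stacey}, they estimate the distances from velocity measurements and obtain local convergence of the angles for planar triangulated Laman formations, in which the agents of each triangle share their bearings.

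In this paper, we use the agent model of \cite{li} and ask what can be achieved without the estimator, the velocities and the shared data. We keep only the simplest virtual coupling, whose energy is proportional to the length of an edge. Its force points along the bearing, and we prescribe its magnitude as a function of time. The starting observation is that inertia supplies the missing distances. If one edge is pulsed and an adjacent edge is pulsed just afterwards, the net displacement is, to leading order, a term of the gradient of the cosine of the angle between them, with the correct inverse distance. We then prove that these displacements, together with the stretching of single edges, generate all motions compatible with the symmetry of the problem and the conservation of the centroid.

Several earlier works relax the standard assumptions. Almost global bearing-only stabilization without a common frame is achieved in \cite{zhaozelazo} on bearing rigid graphs, by synchronizing the frames. Rigidity is relaxed in \cite{tang} for moving targets with persistently exciting bearings in a common frame. Oscillatory inputs are used in \cite{suttner} for local practical stabilization of rigid formations from distance measurements. The closest stabilization result known to us is \cite{zhaowu}. It gives almost global convergence of planar single integrators on any connected graph without a common orientation, using relative positions, controller states and communication between neighbors. We need none of these three, and we treat all dimensions $d\ge2$. In return, we assume a common clock, we do not distinguish mirror images, and our schedules come from an existence proof.

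Edge gains were treated as control inputs in \cite{chenbrockett,cbb}, where one known configuration is steered to another. For scheduled gains those systems are linear in the positions, so one input cannot give the same positive size to all scaled copies of a configuration. Steering a continuum of states by one input is the theme of sensorless manipulation \cite{erdmann} and of controllability on groups of diffeomorphisms \cite{agrachevcaponigro,agrachevsarychev}. From the latter we take the principle that a dense Lie algebra yields approximation of flows. The main work here is to prove this density for forces along bearings.

The contributions, for $N\ge3$ agents with known positive masses and damping coefficients on a connected undirected graph, are the following.
\begin{itemize}
\item[\textbf{(i)}] Arbitrarily small scheduled forces reproduce any smooth equivariant velocity law that fixes the weighted centroid, in slowed time and on compact sets of collision-free noncollinear configurations (Theorems \ref{th:dense} and \ref{th:univ}). The law may depend on the positions of all agents.
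\item[\textbf{(ii)}] For any collision-free target that affinely spans $\R^d$, one schedule achieves its shape and size from almost every initial state (Theorem \ref{th:global}). Periodic schedules achieve them to any accuracy from compact subsets of an open set of full measure, at an exponential rate and under small parameter and clock errors (Theorem \ref{th:periodic}).
\item[\textbf{(iii)}] The almost global result depends on both features of the model. It fails for undamped agents and, when $N=d+1$, for single integrators (Theorem \ref{th:limits}).
\end{itemize}

Section 2 gives the preliminaries and the problem formulation. Section 3 studies three agents, and Section 4 passes to connected graphs. Stabilization is treated in Section 5, and maneuvers and limitations in Section 6. Section 7 concludes the paper.

\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

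Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $N\ge3$ agents with positions $q_i\in\R^d$, $d\ge2$. Agent $i$ has mass $m_i>0$ and scalar damping coefficient $D_i>0$. We write $D=\operatorname{diag}(D_i)$, also for its action on stacked vectors, and $r_{ij}=\|q_i-q_j\|$. A \emph{collision} is a coincidence $q_i=q_j$ of any two agents. Let $Q$ be the set of collision-free configurations that are not contained in a line. Two configurations are \emph{congruent} if they differ by an isometry of $\R^d$, which may reverse orientation.

For an open set $O\subset Q$ invariant under isometries, let $\cI(O)$ be the algebra of smooth invariant functions on $O$. Let $\cX(O)$ be the Lie algebra of smooth vector fields $F=(F_1,\dots,F_N)$ on $O$ that are equivariant under isometries and satisfy $\sum_iD_iF_i=0$. Closures are taken with respect to uniform convergence of all derivatives on compact sets. We write $F(u)$ for the derivative of $u$ along $F$.

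The letters $a,\beta$ always denote vectors in $\R^N$ with $\sum_ia_i=0$ and $\sum_iD_i\beta_i=0$. Put $z_a=\sum_ia_iq_i$. For an $\R^d$-valued function $b(q)$, let $b\otimes\beta$ be the field that gives agent $i$ the velocity $\beta_ib$. Thus
\[
(b\otimes\beta)(z_a)=(a\cdot\beta)\,b .
\]
For an arbitrarily oriented edge $e$, let $a_e$ be its column in the incidence matrix, and define
\[
z_e=z_{a_e},\quad r_e=\|z_e\|,\quad s_e=z_e/r_e,\quad P_e=I_d-s_es_e^T,\quad \beta_e=D^{-1}a_e .
\]
Two families of fields in $\cX(Q)$ will be used:
\begin{equation}\label{eq:XZ}
X_e=D^{-1}\nabla r_e=s_e\otimes\beta_e,\qquad
Z_{ef}=\frac{a_e\cdot\beta_f}{r_e}\,(P_es_f)\otimes\beta_e .
\end{equation}
Here $e$ and $f$ are distinct edges with a common agent $i$, so that $a_e\cdot\beta_f=\pm1/D_i$. The field $X_e$ stretches the edge $e$. The field $Z_{ef}$ is the derivative of $X_e$ along $X_f$, and it turns the edge $e$.

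For $S\subset\mathcal V$, let $\lin(S)$ be the span of the linear fields $z_a\otimes\beta$ with $a,\beta$ supported in $S$. The next lemma is a weighted form of a computation in \cite{chenbrockett}.

\begin{lemma}\label{le:lin}
If $e$ ranges over the edges of a tree with vertex set $S$, the fields $r_eX_e$ generate the Lie algebra $\lin(S)$.
\end{lemma}

\begin{proof}
Give the space of vectors $a$ supported in $S$ the inner product $a\cdot D^{-1}a'$. The action on the functions $z_a$ identifies $\lin(S)$ with all endomorphisms of this space, and $r_eX_e$ with a positive multiple of the orthogonal projection onto $a_e$. The incidence vectors of two pairs $\{i,j\}$ and $\{i,k\}$ are neither parallel nor orthogonal. Their projections therefore generate all endomorphisms of the plane they span, including the projection for $\{j,k\}$. By connectivity, we obtain the projections for all pairs in $S$. These span the symmetric endomorphisms, whose brackets span the skew ones.
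\end{proof}

We also use the following standard fact.
\begin{itemize}
\item[(P)] Polynomials in the products $z_a\cdot z_{a'}$ are dense in $\cI(O)$. Combinations of fields in $\lin(\mathcal V)$ with such polynomials as coefficients are dense in $\cX(O)$.
\end{itemize}
To see this, approximate by polynomials in the differences $q_i-q_1$ and average over the orthogonal group. Then apply the theorem that orthogonally invariant polynomials of several vectors are polynomials in their inner products \cite{weyl}. For a field, first pair each component with an additional vector.

\subsection{Problem Formulation}

As in \cite{li}, the agents are pH systems of the form
\begin{equation}\label{eq:model}
\begin{pmatrix}\dot q_i\\ \dot p_i\end{pmatrix}
=\begin{pmatrix}0&I_d\\-I_d&-D_iI_d\end{pmatrix}\nabla H_i
+\begin{pmatrix}0\\I_d\end{pmatrix}U_i,\qquad H_i=\frac{\|p_i\|^2}{2m_i}.
\end{equation}
A \emph{schedule} is a family of smooth real functions of time $w_e=w_{ij}=w_{ji}$, one for each edge $e=\{i,j\}$. The control law is
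\begin{equation}\label{eq:law}
U_i=\sum_{j:\{i,j\}\in\mathcal E}w_{ij}(t)\,\frac{q_i-q_j}{\|q_i-q_j\|}.
\end{equation}
The closed loop is a time-varying pH system with Hamiltonian $\sum_iH_i-\sum_ew_e(t)r_e$. To implement \eqref{eq:law}, an agent needs the time and the bearing of each of its identified neighbors, in any frame. Given a target $q^*$ with distances $r_{ij}^*$, the objective is to find a schedule, independent of the initial state, for which $p(t)\to0$ and $q(t)$ converges to a configuration congruent to $q^*$.

Put $\lambda_i=D_i/m_i$ and $y=q+D^{-1}p$. The point $y_i$ is where agent $i$ would stop if the forces were switched off. The closed loop becomes
\begin{equation}\label{eq:y}
\dot y=\sum_ew_e(t)X_e(q),\qquad \dot q_i=\lambda_i(y_i-q_i).
\end{equation}
We use $(q,p)$ and $(y,p)$ interchangeably as the state. Collisions are handled by a classical volume argument; compare \cite{aizenman}.

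\begin{lemma}\label{le:coll}
For every schedule, almost every initial state gives a collision-free solution on $[0,\infty)$. On its domain, the time-$t$ map multiplies Lebesgue measure by $\exp(-td\sum_i\lambda_i)$.
\end{lemma}

\begin{proof}
Away from collisions, the closed loop is smooth with divergence $-d\sum_i\lambda_i$. This gives the second claim. Fix a bounded set of initial states and a finite horizon. The forces are bounded, so up to the first collision the states stay bounded and the speeds are at most some $v$. Let $h>0$. At the last multiple of $h$ before its first collision, a solution has two agents within distance $2vh$. The bounded set of such states has measure $O(h^d)$, and there are $O(1/h)$ multiples to consider. Hence the colliding initial states have measure $O(h^{d-1})$. Let $h\to0$.
\end{proof}

A state is \emph{admissible} if $y\in Q$ and its motion with $w=0$ is collision-free for all $t\ge0$. The admissible states form an open set of full measure.

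\section{Triangular Formations}

\subsection{Pulses on one and two edges}

Fix a smooth function $b\ge0$ with compact support in $(0,1)$ and $\int b=1$. A \emph{pulse} of amplitude $\varepsilon$ is one of the following schedules on $[0,2]$, with all other edges inactive:
\begin{align}
&w_e(t)=\pm\varepsilon b(t),\label{eq:p1}\\
&w_f(t)=\varepsilon b'(t),\qquad w_e(t)=\pm\varepsilon b'(t-1).\label{eq:p2}
\end{align}
In \eqref{eq:p2}, $e=\{i,j\}$ and $f=\{i,k\}$ are distinct edges. The \emph{pulse map} $\Psi_\varepsilon$ sends $y_0$ to the value $y(2)$ of the solution that starts at rest at $y_0$.

\begin{lemma}\label{le:pulse}
For \eqref{eq:p1}, $\Psi_\varepsilon=\mathrm{id}\pm\varepsilon X_e+O(\varepsilon^2)$. For \eqref{eq:p2}, $\Psi_\varepsilon=\mathrm{id}\pm\varepsilon^2c_iZ_{ef}+O(\varepsilon^3)$ with a constant $c_i>0$. Both expansions hold in $C^1$ on compact subsets of $Q$.
\end{lemma}

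\begin{proof}
Solutions depend smoothly on $(\varepsilon,y_0)$, so it suffices to find the Taylor coefficients in $\varepsilon$. The first claim follows from \eqref{eq:y}. Consider \eqref{eq:p2}. On $[0,1]$, agents $i$ and $k$ move along the line joining them, so $y(t)=y_0+\varepsilon b(t)X_f(y_0)$. Thus $y(1)=y_0$. However, agent $i$ is still displaced by $\varepsilon c'(X_f)_i$, where
\[
c'=\lambda_i\int_0^1e^{-\lambda_i(1-t)}b(t)\,dt>0 .
\]
To first order in $\varepsilon$, this displacement decays like $e^{-\lambda_it}$ at time $1+t$, and the force $w_e$ adds displacements of $i$ and $j$ parallel to $s_e$. The latter do not change $s_e$ to first order. Hence
\[
X_e(q(1+t))=X_e(y_0)+\varepsilon c'e^{-\lambda_it}Z_{ef}(y_0)+O(\varepsilon^2).
\]
Integration against $\pm\varepsilon b'(t)$ gives the claim with $c_i=c'\lambda_i\int_0^1e^{-\lambda_it}b(t)\,dt$.
\end{proof}

\begin{remark}
If $\theta$ is the angle at agent $i$ between $e$ and $f$, then $Z_{ef}+Z_{fe}=D_i^{-1}D^{-1}\nabla\cos\theta$. Two pulses thus produce the angle Jacobian that is estimated in \cite{li}. This sum is a symmetric product in the sense of vibrational control \cite{bullo}. The Lie bracket $[X_f,X_e]$ gives only the difference $Z_{ef}-Z_{fe}$.
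\end{remark}

Let $\g$ be the Lie algebra generated by all the fields \eqref{eq:XZ}, and let $\gb$ be its closure in $\cX(Q)$. Our aim is to prove that $\gb=\cX(Q)$. We first show that one field can be multiplied by arbitrary cutoff functions of a triangle without leaving $\gb$. In Section 4 we enlarge the multipliers, and then the fields, one agent at a time.

\subsection{Coordinates for three agents}

Fix distinct edges $e=\{i,j\}$ and $f=\{i,k\}$, and put $T=\{i,j,k\}$. The pair $\{j,k\}$ need not be an edge. Let $Q_T\subset Q$ be the set on which these three agents are not collinear. Define
\[
x=\alpha(q_j-q_i),\qquad \xi=q_k-q_i-x,\qquad
\alpha=\frac{D_j}{D_i+D_j},\qquad \gamma=1-\alpha+\frac{D_i}{D_k}.
\]
Let $R=\|x\|$ and $\rho=\|\xi\|$, and let $\psi$ be the angle between $x$ and $\xi$. On $Q_T$, the triple $(R,\rho,\psi)$ ranges over $\Omega=(0,\infty)^2\times(0,\pi)$ and describes the triangle up to congruence. The length of $f$ is
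\[
L=\|x+\xi\|=(R^2+\rho^2+2R\rho\cos\psi)^{1/2}.
\]
We regard functions on $\Omega$ as functions on $Q_T$. If $\chi\in C_c^\infty(\Omega)$ and $V\in\cX(Q_T)$, then $\chi V$ extends by zero to a field in $\cX(Q)$.

In the plane of the triangle, let $\xi$ have polar angle $\varphi$ and $x$ polar angle $\varphi-\psi$. Keep this plane, the weighted centroid of $T$ and all other agents fixed. This defines commuting fields $\partial_R,\partial_\rho,\partial_\psi,\partial_\varphi\in\cX(Q_T)$. Put
\[
W=\sin\psi\,\partial_\psi,\qquad \eta=\log\tan(\psi/2),\qquad\text{so that }W(\eta)=1 .
\]
The field $D_iX_e$ gives $\dot x=x/R$ and $\dot\xi=0$, so it equals $\partial_R$. The field $Y=D_iX_f$ gives $\dot x=\alpha(x+\xi)/L$ and $\dot\xi=\gamma(x+\xi)/L$. Therefore
\begin{equation}\label{eq:Y}
LY=\alpha(R+\rho\cos\psi)\partial_R+\gamma(\rho+R\cos\psi)\partial_\rho
-\frac{\gamma R\sin\psi}{\rho}\partial_\varphi
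-\Big(\frac{\alpha\rho}{R}+\frac{\gamma R}{\rho}\Big)W .
\end{equation}
The field $Z_{ef}$ fixes $\xi$ and $R$, and $\|P_es_f\|=\rho\sin\psi/L$. It is thus a nonzero constant multiple of
\[
Z=\zeta W,\qquad \zeta=\frac{\rho}{R^2L}.
\]
The fields $\partial_R$, $Y$ and $Z$ are smooth on all of $Q$ and belong to $\g$.

\subsection{Analysis of the brackets}

The next proof uses a classical identity for vector fields on the line, by which Razmyslov recovers functions from Lie brackets; see \cite{razmyslov}.

\begin{lemma}\label{le:cut}
For every $\chi\in C_c^\infty(\Omega)$, we have $\chi W\in\gb$.
\end{lemma}

\begin{proof}
\emph{Step 1: an algebra of multipliers.} Let $\mathcal F$ consist of the $u\in C^\infty(\Omega)$ for which $uW$ is the restriction of a field in $\g$. It contains $\zeta$, and it is closed under $\partial_R$ and under $\{u,v\}=uW(v)-vW(u)$. Writing $\operatorname{Wr}$ for the Wronskian with respect to $W$, we have
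\begin{equation}\label{eq:raz}
\sum_{\pi\in S_3}\operatorname{sgn}(\pi)\{u_{\pi1},\{u_{\pi2},\{u_{\pi3},v\}\}\}
=-2\operatorname{Wr}(u_1,u_2,u_3)\,v .
\end{equation}
Indeed, each term on the left contains three derivatives. By alternation, only terms with distinct orders on $u_1,u_2,u_3$ survive. These orders are $0,1,2$, and $v$ is not differentiated. The constant is found from $(u_1,u_2,u_3,v)=(1,\eta,\eta^2,1)$.

Put $\ell=L^{-2}$, $\Delta=R^2-\rho^2$ and $\vartheta=\partial_R\log L=(1+\Delta\ell)/(2R)$. Since $\partial_R\vartheta=\ell-2\vartheta^2$,
\[
\frac{\partial_R\zeta}{\zeta}=-\frac2R-\vartheta,\qquad
\frac{\partial_R^2\zeta}{\zeta}=\frac6{R^2}+\frac{4\vartheta}R+3\vartheta^2-\ell .
\]
These are polynomials in $\ell$ whose coefficients are annihilated by $W$. Their leading terms are $-\Delta\ell/(2R)$ and $3\Delta^2\ell^2/(4R^2)$. Moreover, $\operatorname{Wr}(1,\ell,\ell^2)=2W(\ell)^3$ and $W(\ell)=2R\rho\ell^2\sin^2\psi$. It follows that
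\[
\operatorname{Wr}(\zeta,\partial_R\zeta,\partial_R^2\zeta)=-6\omega,\qquad
\omega=\Big(\frac{(R^2-\rho^2)\rho^2\sin^2\psi}{R^2L^5}\Big)^3 .
\]
The functions $u$ with $u\mathcal F\subset\mathcal F$ form a unital algebra. It is closed under $\partial_R$, and it contains $\omega$ by \eqref{eq:raz}. Hence it contains every $\omega_n=\partial_R^n\omega$.

Each $\omega_n$ extends smoothly to $Q$. It vanishes where $T$ is collinear, because it has the factor $\rho^2\sin^2\psi$. Let $J_n=(\omega_0,\dots,\omega_n)$. Since $Q_T$ is dense in $Q$, we have $\Phi(J_n)Z\in\g$ for every polynomial $\Phi$. By polynomial approximation,
\begin{equation}\label{eq:J}
\Phi(J_n)Z\in\gb\qquad\text{for every }\Phi\in C^\infty(\R^{n+1}).
\end{equation}

\emph{Step 2: separation.} The values of all $\omega_n$ at a point of $\Omega$ determine the rational function
\[
t\mapsto\omega(R+t,\rho,\psi)^2=
\frac{(\rho\sin\psi)^{12}\,((R+t)^2-\rho^2)^6}
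{(R+t)^{12}\,(R+t+\rho e^{\mathrm i\psi})^{15}\,(R+t+\rho e^{-\mathrm i\psi})^{15}} .
\]
It has one real pole and two conjugate nonreal poles, and these determine $(R,\rho,\psi)$. Thus the $\omega_n$ separate each point of $\Omega$ from all other points of $\Omega$ and from all collinear triples.

Suppose that a tangent vector $v$ annihilates all $\omega_n$. By analyticity, the logarithmic derivative along $v$ of the above function vanishes identically in $t$. Its residues at the three poles are $-12v(R)$ and $-15v(R+\rho e^{\pm\mathrm i\psi})$. Hence $v=0$.

\emph{Step 3: localization.} Let $K$ be a compact set of congruence classes of triples of distinct points, collinear ones allowed, and let $c\in\Omega$. By Step 2, $J_n$ embeds a fixed open neighborhood $O\subset\Omega$ of $c$ for all large $n$. By Step 2 and compactness, we can take $n$ so large that an open ball $B$ around $J_n(c)$ misses $J_n(K\setminus O)$.

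A smooth function with compact support in $O\cap J_n^{-1}(B)$ can be extended from the submanifold $J_n(O)$ to some $\Phi\in C_c^\infty(B)$. It then equals $\Phi(J_n)$ on all of $K$. By a partition of unity, $\chi/\zeta$ agrees on $K$ with a finite sum of such functions. Since $K$ is arbitrary, \eqref{eq:J} gives $\chi W=(\chi/\zeta)Z\in\gb$.
\end{proof}

We next consider multipliers that may depend on all agents:
\[
\cB=\{u\in\cI(Q_T):\ \chi uW\in\gb\ \text{ for all }\chi\in C_c^\infty(\Omega)\}.
\]
Below, $\chi_1\in C_c^\infty(\Omega)$ denotes a function equal to one near the support of $\chi$.

\begin{lemma}\label{le:alg}
The set $\cB$ is a closed algebra containing $C^\infty(\Omega)$, and $F(\cB)\subset\cB$ for every $F\in\g$.
\end{lemma}

\begin{proof}
It is a closed linear space, and it contains $C^\infty(\Omega)$ by Lemma \ref{le:cut}. Let $u,v\in\cB$. The identities
\[
[\chi uW,\chi_1\eta vW]-[\chi\eta uW,\chi_1vW]=2\chi uvW,\qquad
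[\chi_1W,\chi uW]-W(\chi)uW=\chi W(u)W
\]
show that $uv\in\cB$ and $W(u)\in\cB$.

Now put $V=\chi W$, $C=[V,F]$ and $B(u,v)=[vV,[uV,F]]$. This field belongs to $\gb$, and
\[
B(u,v)=uv[V,C]+vV(u)C-uC(v)V-vV(F(u))V+F(u)V(v)V .
\]
By the Leibniz rule,
\[
B(uv,1)-B(u,v)-B(v,u)+B(1,uv)=-2\chi^2\big(W(u)F(v)+W(v)F(u)\big)W .
\]
The squares $\chi^2$ span $C_c^\infty(\Omega)$, since $4\chi=(\chi+\chi_1)^2-(\chi-\chi_1)^2$. Hence $W(u)F(v)+W(v)F(u)\in\cB$. Taking $u=v=\eta$ gives $F(\eta)\in\cB$. Taking only $v=\eta$ then gives $F(u)\in\cB$.
\end{proof}

\section{Extension to Connected Graphs}

\subsection{Density of the generated fields}

The next two proofs grow a subtree of $\mathcal G$ one agent at a time, starting from the edges $e,f$. In the induction step, $S\supset T$ is the vertex set of the current tree and $h=\{n,l\}$ is an edge with $n\in S$ and $l\notin S$. We let $g$ be an edge of the current tree that contains $n$, and we write
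\[
s=s_h,\quad P=P_h,\quad r=r_h,\quad \kappa=a_h\cdot\beta_g=a_g\cdot\beta_h\ne0,\quad
\nu=\|Pz_e\|^2+\|Pz_f\|^2 .
\]
The function $\nu$ is positive on $Q_T$, where $z_e$ and $z_f$ are independent. The vectors $a,a',\beta,\beta'$ are supported in $S$.

\begin{lemma}\label{le:B}
We have $\cB=\cI(Q_T)$.
\end{lemma}

\begin{proof}
We show that the edge lengths of the growing tree belong to $\cB$. This holds for $r_e$ and $r_f$, which are functions on $\Omega$. Suppose it holds for the tree on $S$.

The fields that map $\cB$ into itself form a Lie algebra and a $\cB$-module, which contains $\g$ by Lemma \ref{le:alg}. By Lemma \ref{le:lin}, it contains $\lin(S)$. Differentiating $r_e^2$ along $z_a\otimes\beta_e$ gives $z_a\cdot z_e\in\cB$. Differentiating this along $z_{a'}\otimes\beta_e$ gives
\begin{equation}\label{eq:gram}
z_a\cdot z_{a'}\in\cB .
\end{equation}
Next,
\[
X_h(z_a\cdot z_g)=(a\cdot\beta_h)\,s\cdot z_g+\kappa\,s\cdot z_a .
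\]
Taking first $a=a_g$ and then any $a$, we get $s\cdot z_a\in\cB$. In particular, $\nu\in\cB$. Finally,
\[
(z_a\otimes\beta_g)(s\cdot z_a)=\kappa\|Pz_a\|^2/r+(a\cdot\beta_g)\,s\cdot z_a ,
\]
so $\nu/r\in\cB$. A closed unital algebra contains the reciprocals of its positive elements, by polynomial approximation of $1/t$ on compact intervals. Hence $r\in\cB$, which completes the induction. The lemma follows from \eqref{eq:gram} for $S=\mathcal V$ and (P).
\end{proof}

\begin{lemma}\label{le:M}
For every $V\in\cX(Q_T)$ and $\chi\in C_c^\infty(\Omega)$, we have $\chi V\in\gb$.
\end{lemma}

\begin{proof}
Let $\cM$ be the set of $V\in\cX(Q_T)$ such that $\chi uV\in\gb$ for all $\chi\in C_c^\infty(\Omega)$ and $u\in\cI(Q_T)$. It is a closed $\cI(Q_T)$-module, and $W\in\cM$ by Lemma \ref{le:B}. The identity
\[
\chi u[F,V]=[F,\chi uV]-\chi_1F(\chi u)V
\]
shows that $[\gb,\cM]\subset\cM$. Replacing $F\in\cM$ by $\chi_1F\in\gb$ shows that $[\cM,\cM]\subset\cM$. By (P), it suffices to prove by induction that $\lin(S)\subset\cM$.

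\emph{The triangle.} Let $Y^R,Y^\rho,Y^\varphi$ be the coefficients of $\partial_R,\partial_\rho,\partial_\varphi$ in $Y$. Taking brackets of $Y$ with $W$ and $\partial_R$ differentiates these coefficients. Hence $\cM$ contains the combinations of $\partial_R,\partial_\rho,\partial_\varphi$ with coefficient vectors
\[
\partial_R^{\,m}W^{m'}(Y^R,Y^\rho,Y^\varphi),\qquad m\ge0,\quad m'\ge1 .
\]
We claim that these vectors span $\R^3$ at each point of $\Omega$. Suppose that $(c_1,c_2,c_3)$ is orthogonal to all of them at one point, and keep $\rho$ at its value there. By analyticity, $c_1Y^R+c_2Y^\rho+c_3Y^\varphi$ is a function $C(R)$ independent of $\psi$. By \eqref{eq:Y},
\[
c_1\alpha(R+\rho\cos\psi)+c_2\gamma(\rho+R\cos\psi)-c_3\gamma(R/\rho)\sin\psi=C(R)L .
\]
Fix any $R\ne\rho$. Both sides are analytic for all real $\psi$, and their odd parts give $c_3=0$. Since $L$ is not affine in $\cos\psi$, we have $C(R)=0$. Then $c_1\alpha R+c_2\gamma\rho=0$ and $c_1\alpha\rho+c_2\gamma R=0$, so $c_1=c_2=0$. This proves the claim.

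A partition of unity on $\Omega$ now gives $\partial_R,\partial_\rho,\partial_\varphi\in\cM$. Hence $r_eX_e$ and $r_fX_f$ belong to $\cM$, and $\lin(T)\subset\cM$ by Lemma \ref{le:lin}.

\emph{Adding an agent.} Suppose that $\lin(S)\subset\cM$. We have
\begin{equation}\label{eq:add}
[z_a\otimes\beta,X_h]=\frac{a_h\cdot\beta}{r}(Pz_a)\otimes\beta_h-(a\cdot\beta_h)\,s\otimes\beta\ \in\cM .
\end{equation}
Since $|S|\ge3$, there is a vector $\beta'\ne0$ supported in $S\setminus\{n\}$. With $a=a_g$ and $\beta=\beta'$, \eqref{eq:add} gives $s\otimes\beta'\in\cM$. Therefore
\[
[z_h\otimes\beta',z_a\otimes\beta_g]=(a\cdot\beta')\,z_h\otimes\beta_g-\kappa\,z_a\otimes\beta'\ \in\cM .
\]
Taking $a=D\beta'$ gives $s\otimes\beta_g\in\cM$, and hence $(Pz_a)\otimes\beta_g\in\cM$ for every $a$. Now \eqref{eq:add} with $\beta=\beta_g$ gives $(Pz_a)\otimes\beta_h\in\cM$. Finally,
\begin{align*}
[z_a\otimes\beta_g,(Pz_a)\otimes\beta_h]
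={}&\Big(a\cdot\beta_g-\frac\kappa r\,s\cdot z_a\Big)(Pz_a)\otimes\beta_h\\
&-(a\cdot\beta_h)(Pz_a)\otimes\beta_g-\frac\kappa r\|Pz_a\|^2X_h .
\end{align*}
Thus $\|Pz_a\|^2X_h\in\cM$. Summing over $a=a_e,a_f$ gives $\nu X_h\in\cM$, so $rX_h\in\cM$. Lemma \ref{le:lin} yields $\lin(S\cup\{l\})\subset\cM$.
\end{proof}

\begin{theorem}\label{th:dense}
Let $\mathcal G$ be connected, $N\ge3$ and $d\ge2$. The Lie algebra generated by the fields \eqref{eq:XZ} is dense in $\cX(Q)$.
\end{theorem}

\begin{proof}
If all adjacent edges are parallel, the configuration is collinear, because $\mathcal G$ is connected. Hence the sets $Q_T$ cover $Q$. Let $F\in\cX(Q)$ and let $K\subset Q$ be compact. Choose cutoffs $\chi_T\ge0$ as above, one for each $T$, whose sum $\chi$ is positive on $K$. Choose a smooth function $\Phi$ on $\R$ that equals $1/t$ near $\chi(K)$. By Lemma \ref{le:M}, the field $\sum_T\chi_T\Phi(\chi)F$ belongs to $\gb$. It equals $F$ near $K$.
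\end{proof}

\subsection{Reproduction of centralized laws}

We now return to the second-order dynamics. The flow of $F$ is denoted by $e^{\tau F}$.

\begin{theorem}\label{th:univ}
Consider $N\ge3$ agents \eqref{eq:model} in $\R^d$, $d\ge2$, under the law \eqref{eq:law} on a connected graph. Let $F\in\cX(Q)$, let $K$ be a compact set of admissible states, and let $\tau^*>0$. Assume that $e^{\tau F}(y_0)$ exists in $Q$ for all $(y_0,p_0)\in K$ and $\tau\in[0,\tau^*]$.

For every $\delta>0$, there exist times $1\le t_0<t_1$, a schedule supported in $(t_0,t_1)$ with $|w_e|\le\delta$, and a nondecreasing surjection $\tau:[0,t_1]\to[0,\tau^*]$ with the following properties.
\begin{itemize}
\item[(a)] Every solution starting in $K$ is collision-free on $[0,t_1]$ and satisfies
\[
\|y(t)-e^{\tau(t)F}(y_0)\|\le\delta\ \text{ on }[0,t_1],\qquad \|p(t)\|\le\delta\ \text{ on }[t_0,t_1].
\]
\item[(b)] The map $(y_0,p_0)\mapsto(y(t_1),p(t_1))$ is within $\delta$ of $(y_0,p_0)\mapsto(e^{\tau^*F}(y_0),0)$ in $C^1(K)$.
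\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: compositions of pulse maps.} Call $F$ \emph{reproducible} if the following holds for every compact $C\subset Q$, every $\tau^*>0$ up to which the flow of $F$ exists on $C$, and every $\delta'>0$. There are pulse maps $\Psi^1,\dots,\Psi^n$ of amplitude at most $\delta'$, and numbers $0=\tau_0\le\dots\le\tau_n=\tau^*$ with increments at most $\delta'$, such that $\Psi^j\circ\dots\circ\Psi^1$ is within $\delta'$ of $e^{\tau_jF}$ on $C$. This closeness is required in $C^0$ for all $j$, and in $C^1$ for $j=n$. Let $\mathcal R\subset\cX(Q)$ be the set of fields all of whose real multiples are reproducible.

We use the standard product formula. If $G_h=\mathrm{id}+hF+o(h)$ in $C^1$ on compact sets, then for $h=\tau^*/n$,
\[
\max_{j\le n}\|G_h^{\,j}-e^{jhF}\|_{C^1(C)}\to0\qquad\text{as }n\to\infty .
\]
This is the convergence of a consistent one-step method, applied to the differential equation together with its variational equation. By Lemma \ref{le:pulse}, it shows that $X_e,Z_{ef}\in\mathcal R$.

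For $F,F'\in\mathcal R$, apply the formula to
\[
G_h=e^{hF'}\circ e^{hF}\qquad\text{and}\qquad
G_h=e^{-\sqrt hF'}\circ e^{-\sqrt hF}\circ e^{\sqrt hF'}\circ e^{\sqrt hF}.
\]
Fix a small $h$. Then replace each of the finitely many factors by a sufficiently accurate composition of pulse maps, on a compact neighborhood of the points to which it is applied. Within one block $G_h$, points move by $O(\sqrt h)$. We can therefore give the pulses in block $j$ the label $jh$. This proves that $F+F'$ and $[F,F']$ belong to $\mathcal R$.

The set $\mathcal R$ is also closed, because flows depend continuously on their fields. By Theorem \ref{th:dense}, $\mathcal R=\cX(Q)$.

\emph{Step 2: pauses.} Take pulses as in Step 1, with $C$ the projection of $K$ onto $y$ and with $\delta'$ small. Apply them in order, with a pause $w=0$ of length $t_0$ before each pulse and after the last. A pause fixes $y$ and multiplies $p_i$ by $e^{-\lambda_it_0}$. As $t_0\to\infty$, it converges to $(y,p)\mapsto(y,0)$ in $C^1$ on compact sets. The state transition of each pulse is smooth near the rest states concerned. Hence the total transition converges in $C^1(K)$ to $(\Psi^n\circ\dots\circ\Psi^1(y_0),0)$, which gives (b).

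Bearings are unit vectors, so a pulse changes $y$ by $O(\delta')$ and increases $\|p\|$ by at most $O(\delta')$. For large $t_0$, each pulse starts with $\|p\|\le\delta'$. Let $\tau(t)=0$ on the first pause and $\tau(t)=\tau_j$ on the pause after pulse $j$, and interpolate during the pulses. Both quantities in (a), as well as $|w_e|$, are then $O(\delta')$ with constants independent of $n$.

For $t\ge t_0$, the configuration $q=y-D^{-1}p$ stays within $O(\delta')$ of a fixed compact subset of $Q$, so there is no collision. For $t\le t_0$ there is none by admissibility.
\end{proof}

\begin{remark}
The closed loop \eqref{eq:y} commutes with isometries and conserves $\sum_iD_iy_i$, so the two conditions that define $\cX(Q)$ are necessary. They hold for $F=-D^{-1}\nabla H$ with any $H\in\cI(Q)$. The energy $H$ may combine angles, distances and collision barriers, also among agents that do not sense each other.
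\end{remark}

\section{Formation Stabilization}

Let $Q_d\subset Q$ be the set of collision-free configurations that affinely span $\R^d$. In this section $N\ge d+1$ and $q^*\in Q_d$. In the plane, this allows every noncollinear target with distinct points.

The isometry group acts freely and properly on $Q_d$, so the space $\Sigma$ of congruence classes $[q]$ is a smooth manifold. It is connected. Indeed, the $d\times(N-1)$ matrices of rank $d$ form a connected set up to a reflection, and collisions have codimension $d\ge2$.

Give $\Sigma$ a complete Riemannian metric. The cut locus of $[q^*]$ is closed and has measure zero, and normal coordinates identify its complement $\Sigma_0$ with an open set that is star-shaped about the origin \cite[Chapter 10]{lee}. We denote these coordinates by $\sigma$, so that the target is $\sigma=0$. The set
\[
\cU=\{(y,p)\text{ admissible}:\ y\in Q_d,\ [y]\in\Sigma_0\}
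\]
is open and has full measure.

\begin{lemma}\label{le:sink}
Let $C\subset\Sigma_0$ be compact, and let $B\subset\Sigma_0$ be a closed ball centered at the origin. There is $F\in\cX(Q)$ whose flow is defined for all $\tau\ge0$ over $C\cup B$ and acts there by $\sigma\mapsto e^{-\tau}\sigma$. Over $B$ it satisfies $\|F\|\le c\|\sigma\|$, with $c$ independent of $C$.
\end{lemma}

\begin{proof}
Multiply the field $\dot\sigma=-\sigma$ by a function in $C_c^\infty(\Sigma_0)$ that equals one near all segments from the origin to $C\cup B$. Lift it to $Q_d$ orthogonally to the orbits of the isometry group, for the metric $\sum_iD_i\|\dot q_i\|^2$, and extend it by zero. The lift is equivariant, and orthogonality to translations means $\sum_iD_iF_i=0$. Over $B$, the lift does not depend on $C$.
\end{proof}

\begin{theorem}\label{th:periodic}
Consider the agents \eqref{eq:model} under the law \eqref{eq:law} on a connected graph, with $d\ge2$ and $q^*\in Q_d$. For every compact $K\subset\cU$ and $\delta>0$, there exist a periodic schedule with $|w_e|\le\delta$, periodic functions $\bar r_{ij}$ with $|\bar r_{ij}(t)-r_{ij}^*|\le\delta$, and constants $c,\mu>0$, such that every solution starting in $K$ is collision-free and
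\[
|r_{ij}(t)-\bar r_{ij}(t)|\le ce^{-\mu t}\qquad\text{for all }i,j\in\mathcal V,\ t\ge0 .
\]
The same schedule has these properties, with perturbed $\bar r_{ij}$, under sufficiently small changes of $m_i,D_i$ and sufficiently small constant offsets of the agents' clocks.
\end{theorem}

\begin{proof}
Take a closed ball $B\subset\Sigma_0$ centered at the origin on which $|r_{ij}-r_{ij}^*|\le\delta/3$. Choose a representative $y(\sigma)$ of each class smoothly near $B$. Every state with $[y]\in B$ is congruent to exactly one state $(y(\sigma),p)$. We call $(\sigma,p)$ its reduced state.

For small $\varepsilon$, the compact convex set $\mathcal N=B\times\{\|p\|\le\varepsilon\}$ represents admissible states. Take $F$ from Lemma \ref{le:sink}, with $C$ the set of classes $[y]$ occurring in $K$. Choose $\tau^*$ such that $e^{-\tau^*}\le1/4$ and $e^{-\tau^*}C\subset B/4$. Apply Theorem \ref{th:univ} to the union of $K$ and the representatives of $\mathcal N$, with a small tolerance, and repeat the schedule with period $t_1$.

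The period map commutes with isometries. By property (b), it sends $K$ and $\mathcal N$ to states whose reductions lie in the interior of $\mathcal N$. On $\mathcal N$, the reduced map is $C^1$-close to $(\sigma,p)\mapsto(e^{-\tau^*}\sigma,0)$, so it is a contraction with constant at most $1/2$. Its fixed point gives a solution that returns to a congruent state after each period. Let $\bar r_{ij}$ be the distances along this solution. By property (a), they lie within $2\delta/3$ of $r^*_{ij}$, and no solution from $K$ collides. The contraction gives exponential convergence at multiples of $t_1$. Smooth dependence on the state over one period gives it at all times.

The perturbed systems are still periodic and equivariant. Their transitions over one period depend continuously on the perturbation, in $C^1$ on the compact sets above. The inclusions, the contraction, the distance bound and the absence of collisions therefore persist.
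\end{proof}

The main stabilization result removes both the compact set and the residual oscillation.

\begin{theorem}\label{th:global}
Consider the agents \eqref{eq:model} in $\R^d$, $d\ge2$, with $m_i,D_i>0$, on a connected undirected graph. Let $q^*$ consist of distinct points that affinely span $\R^d$, and let $\delta>0$. There is a schedule with $|w_e(t)|\le\delta$ and $w_e(t)\to0$ such that, for almost every initial state, the solution under \eqref{eq:law} is collision-free for all $t\ge0$, $p(t)\to0$, and $q(t)$ converges to a configuration congruent to $q^*$.
\end{theorem}

\begin{proof}
Give the initial state a probability law with a positive density. Let $B_0\subset\Sigma_0$ be a closed ball centered at the origin, and put $B_n=2^{-n}B_0$. We build the schedule in stages $n=1,2,\dots$.

Suppose that the first $n-1$ stages have been chosen. By Lemma \ref{le:coll}, the state at their end is defined almost surely and has an absolutely continuous law. It therefore lies in some compact set $K_n\subset\cU$ with probability at least $1-2^{-n}$. Take $F_n$ from Lemma \ref{le:sink}, for $B_0$ and the set $C_n$ of classes occurring in $K_n$. Choose $\tau_n^*>0$ with $e^{-\tau_n^*}C_n\subset B_{n+1}$. Stage $n$ is the schedule that Theorem \ref{th:univ} gives for these data, with a tolerance $\delta_n\le2^{-n}\delta$ so small that all solutions from $K_n$ end with $[y]\in B_n$.

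Each stage lasts at least one unit of time and vanishes near its ends. The concatenation is thus a smooth schedule on $[0,\infty)$, bounded by $\delta$ and tending to zero. By Lemma \ref{le:coll} and the Borel--Cantelli lemma, almost every solution is collision-free and starts stage $n$ in $K_n$ for all large $n$.

For large $n$, such a solution starts stage $n$ with $[y]\in B_{n-1}$ and $\|p\|\le\delta_{n-1}$. By Lemma \ref{le:sink}, the trajectory of $F_n$ from this point has length $O(2^{-n})$. By Theorem \ref{th:univ}(a), $y$ stays within $O(2^{-n})$ of its value at the start of the stage. Also $\|p\|=O(2^{-n})$ throughout the stage, since $\|p\|$ decreases during the first pause. These bounds are summable. Hence $p(t)\to0$, and $y(t)$ converges to a configuration congruent to $q^*$. So does $q=y-D^{-1}p$.
\end{proof}

\begin{remark}
The schedule is deterministic. It depends on the graph, the target, the force bound and the parameters $m_i,D_i$, but not on the initial state. Theorem \ref{th:global} asserts convergence only. The exponential rate and the robustness are those of the periodic schedules in Theorem \ref{th:periodic}.
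\end{remark}

\section{Formation Maneuvers and Limitations}

Theorem \ref{th:univ} provides maneuvers without leaders, in slowed time and to any accuracy. Let $\bar q=\sum_iD_iq_i/\sum_iD_i$. The fields $F_i=\pm(q_i-\bar q)$ rescale the formation and preserve its angles. In the plane, let $J$ be the rotation by $\pi/2$. The field $F_i=\det(z_e,z_f)J(q_i-\bar q)$ belongs to $\cX(Q)$ and rotates the formation rigidly.

Translation requires an external force. If every agent knows a constant velocity $v^*$ in its own frame and adds $D_iv^*$ to \eqref{eq:law}, the closed loop in the moving frame is again \eqref{eq:y}. All the results above then hold with velocity tracking.

Collinear configurations cannot be included in Theorem \ref{th:univ}. For agents that start at rest on a line, the bearings remain constant until a collision. Their displacements then depend on their order, but not on their spacing. The same applies to two agents. The last result shows that damping and inertia both matter.

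\begin{theorem}\label{th:limits}
Fix $d\ge2$, a target $q^*\in Q_d$ and any schedule.
\begin{itemize}
\item[(a)] Let $D_i=0$ for all $i$ in \eqref{eq:model}. The initial states with a collision-free solution satisfying $p\to0$ and $r_{ij}\to r^*_{ij}$ for all $i,j$ form a null set.
\item[(b)] Let $N=d+1$, and replace \eqref{eq:model} by the single integrators $D_i\dot q_i=U_i$. The initial configurations with a collision-free solution satisfying $r_{ij}\to r^*_{ij}$ for all $i,j$ form a null set.
\end{itemize}
\end{theorem}

\begin{proof}
Use the relative positions $q_i-q_1$, together with the momenta in case (a). The target states form a compact null set. In case (a), the flow preserves Lebesgue measure.

In case (b), $\dot q=\sum_ew_eX_e(q)$. Let $A=|\det(q_2-q_1,\dots,q_N-q_1)|$. The field $r_eX_e$ acts on the list of relative positions by a $d\times d$ matrix of trace $a_e\cdot\beta_e$. Hence
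\[
X_e(\log A)=\frac{a_e\cdot\beta_e}{r_e},\qquad
\operatorname{div}X_e=(d-1)\frac{a_e\cdot\beta_e}{r_e}.
\]
Collision-free solutions therefore preserve the set $\{A>0\}$ and the measure with density $A^{1-d}$ on it. This density is bounded near the target.

In either case, suppose that a set of positive measure converges to the target. By Egorov's theorem, a subset of positive measure converges uniformly. The flow then maps this subset into neighborhoods of the target of arbitrarily small measure, which contradicts invariance.
\end{proof}

\section{Conclusions and Future Research}

We have studied damped pH agents that exchange scheduled forces along their bearings. On any connected graph with at least three agents, in dimension at least two, such forces reproduce in slowed time every smooth equivariant law that fixes the weighted centroid, away from collisions and collinear configurations. They bring almost every initial state to any collision-free full-dimensional target, up to congruence. For agents with known parameters and a common clock, this task therefore requires no rigidity, distance estimation, velocity measurement or communication.

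The proofs give no estimate of the length of the schedules, which may be very large. Finding short schedules, and lower bounds on their length in terms of $N$ and the graph, is the main question left open. Other questions are whether single integrators suffice when $N\ge d+2$, and whether a periodic schedule can have a basin of attraction of full measure.

\end{document}
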